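# Count the Escapes: An Elementary Proof of the Emergency Stop Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An emergency stop (e-stop) ends an episode when the agent leaves a chosen set of states. Ainsworth, Barnes and Srinivasa showed that such a set can be learned from expert demonstrations at a small cost in reward. We give a simpler proof of their theorem by counting the demonstrations that leave the set. The proof needs neither the true hitting probabilities nor Hoeffding's inequality, and its only probabilistic tools are Markov's inequality and a union bound. It recovers the theorem with its exact constants and lowers the sufficient number of demonstrations from quadratic to linear in the number of states.

## 1 Introduction

This paper revisits the question of how much reward is lost when a learner is confined to the states that an expert was seen to use. The method of Ainsworth, Barnes and Srinivasa [1] observes $n$ roll-outs of an expert $\pi_e$. It then removes states whose empirical hitting frequencies sum to at most an allowance $\xi$. Their main guarantee [1, Theorem 5.1] says that, for horizon $H$ and any $\epsilon>0$, the optimal policy $\hat\pi^*$ of the reduced problem satisfies

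$$J(\pi_e)-J(\hat\pi^*)\le(\xi+\epsilon)H\quad\text{with probability at least}\quad 1-|\mathcal S|e^{-2\epsilon^2n/|\mathcal S|^2}.$$

The original proof works state by state. It first bounds the loss by a sum of true hitting probabilities. It then estimates each of these to accuracy $\epsilon/|\mathcal S|$ and adds up the errors.

Our key observation is that the loss need not be divided among states. A costly support set is one that the expert often leaves, whereas a set that meets the allowance is one that few demonstrations leave. For a fixed set, both happen only if a single binomial count is unusually small. The resulting bound has so much room to spare that a crude tail estimate is enough.

The paper is organized around three points.

- Section 4 bounds the loss of a fixed support set in one line.
- Section 5 gives the main theorem and compares the two proofs.
- Section 6 notes that the same proof handles other kinds of support sets.

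The complete proof of the main theorem is Appendix A together with Appendix C.

## 2 Related Work

The closest work is [1], which contains the only earlier proof of the theorem that we know. Our Lemma 4.1 is implicit in the first half of its Appendix C, where it is reached by summing over trajectories. We reprove it and claim no novelty for it. Rajaraman et al. [7] similarly control the loss in imitation learning by the chance of reaching an unobserved state.

Cohen, Mansour and Moshkovitz [4] study the *escape probability* of a set of states, and we borrow their term. They seek small sets that are rarely escaped. Their algorithm differs from that of [1], and it tests each candidate on fresh trajectories using Hoeffding's inequality [5].

Our probabilistic ideas are classical. Showing that every bad hypothesis is unlikely to fit the sample is the Occam's razor argument of Blumer et al. [2]. Weissman et al. [8] take a union bound over subsets, rather than coordinates, to control the $L_1$ error of an empirical distribution. Applying Markov's inequality to an exponential is the method of Bernstein and Chernoff [3]; see Mulzer [6] for a survey. Our contribution is to show that these ideas give a more elementary route to the e-stop theorem, with a stronger conclusion.

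## 3 Problem setup

We use the setting of [1]. Let $M$ be an episodic Markov decision process with $m=|\mathcal S|$ states and horizon $H$, and let the policy class $\Pi$ contain the expert $\pi_e$. A roll-out is a sequence $\tau=(s_0,\dots,s_{H-1})$, which we also regard as a set. Each transition pays a reward in $[0,1]$. Write $G$ for the total reward and $J(\pi)=\mathbb E_\pi G$.

Given a support set $C\subseteq\mathcal S$, the e-stop process follows $M$ until the first transition to a state outside $C$. It pays nothing for that transition or afterwards. Its total reward $G_C$ can therefore be read off a roll-out of $M$, and

$$0\le G_C\le G\le H,\qquad G_C=G\ \text{ whenever }\ \tau\subseteq C. \tag{1}$$

These relations hold whether or not an initial state outside $C$ also triggers the stop. Let $J_C(\pi)=\mathbb E_\pi G_C$, and let $\hat\pi^*_C$ be any maximizer of $J_C$ over $\Pi$.

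The learner observes $n\ge1$ independent expert roll-outs $\tau^{(1)},\dots,\tau^{(n)}$. Given $\xi\ge0$, call $C$ **allowed** if

$$\sum_{s\notin C}\hat h(s)\le\xi,\qquad\text{where}\quad \hat h(s)=\frac1n\sum_{i=1}^n\mathbb I\{s\in\tau^{(i)}\}. \tag{2}$$

The algorithm of [1] selects a smallest allowed set $\hat{\mathcal S}$, and $\hat\pi^*=\hat\pi^*_{\hat{\mathcal S}}$.

## 4 The cost of a fixed e-stop

Let $p(C)=\mathbb P_{\pi_e}(\tau\not\subseteq C)$ be the escape probability of $C$.

**Lemma 4.1.** *For every $C\subseteq\mathcal S$, we have $J(\pi_e)-J(\hat\pi^*_C)\le H\,p(C)$.*

Put simply, the learner can always copy the expert, and the copy loses reward only on episodes that escape.

The fixed-set results of [1] (Theorems 4.1 and 4.2 and Corollary 4.2.1 there) follow at once. Let $h(s)=\mathbb P_{\pi_e}(s\in\tau)$, and let $\rho_{\pi_e}$ be the expert's time-averaged state distribution.

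**Corollary 4.1.1.** *For every $C\subseteq\mathcal S$,*

$$J(\pi_e)-J(\hat\pi^*_C)\le H\sum_{s\notin C}h(s)\le H^2\rho_{\pi_e}(\mathcal S\setminus C).$$

*In particular, $J(\hat\pi^*_C)\ge J(\pi_e)$ when $C=\{s:h(s)>0\}$.*

We include this corollary for completeness. The main proof does not use it.

## 5 E-stops learned from demonstrations

We now let the support set depend on the data.

**Theorem 5.1.** *Let $\epsilon>0$, and let $\delta$ be the probability that some allowed set $C$ has $J(\pi_e)-J(\hat\pi^*_C)>(\xi+\epsilon)H$. Then*

$$\delta\le 2^m e^{-\epsilon^2n}\qquad\text{and}\qquad \delta\le m\,e^{-2\epsilon^2n/m^2}.$$

Since $\hat{\mathcal S}$ is allowed, the second inequality gives Theorem 5.1 of [1] for all values of the parameters.

**What becomes simpler.** The original proof is already short, so we list exactly which of its steps are removed.

1. *The hitting-probability theorem.* The original first proves its Theorem 4.2, splitting the escape event by state and exchanging sums over states and trajectories. Here $h$ never appears.
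2. *The error accounting.* No quantity is estimated to accuracy $\epsilon/m$, and no errors are summed over the removed states.
3. *Hoeffding's inequality.* The state-by-state argument uses it with its sharp constant $2$, which passes unchanged into the theorem. Here the Taylor bound $e^{\pm\epsilon}\le1\pm\epsilon+\epsilon^2$ suffices, and the tail estimate is proved in one display. In the state-by-state argument, that estimate would give only $me^{-\epsilon^2n/m^2}$.

The one added step is an $m$-th root, which weakens our bound to the published form. A reader content to quote Hoeffding's inequality can skip the tail estimate and obtains $\delta\le2^me^{-2\epsilon^2n}$.

**What becomes stronger.** To certify failure probability at most $\eta$, the original bound and ours respectively ask for

$$n\ge\frac{m^2\log(m/\eta)}{2\epsilon^2}\qquad\text{and}\qquad n\ge\frac{m\log2+\log(1/\eta)}{\epsilon^2}.$$

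For $m=64$, $\epsilon=0.1$ and $\eta=0.05$, these are about $1.5$ million and $4{,}736$ demonstrations.

**Remark.** Linear growth in $m$ is unavoidable, by a standard example (compare [4]). Take $m$ absorbing states, a uniform initial state, and two actions paying $1$ and $0$. Let the expert always take the first action, and set $\xi=0$. The algorithm keeps at most $n$ states, and $\hat\pi^*$ may take the second action in all the others. Its loss is then at least $(H-1)(1-n/m)$. For $H\ge2$ and $\epsilon\le1/4$, this exceeds $\epsilon H$ whenever $n<m/2$.

## 6 Other kinds of support sets

The proof of the first inequality in Theorem 5.1 uses only the relations (1), a bound on how many demonstrations are stopped, and the number of candidates. It therefore applies to any family of $N$ stopping rules fixed before the data are seen, with "leaves $C$" read as "triggers the rule". With probability at least $1-Ne^{-\epsilon^2n}$, every rule that stops at most $n\xi$ demonstrations has loss at most $(\xi+\epsilon)H$.

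This covers several constructions discussed in [1].

- Time-dependent support sets have $N=2^{mH}$.
- Caps on the number of visits to each state have $N=(H+1)^m$.
- Axis-aligned boxes in $\mathbb R^d$, with endpoints chosen from $k$ prescribed values per coordinate, have $N\le k^{2d}$.

## 7 Conclusions

The e-stop guarantee rests on two facts: reward is lost only when the expert escapes, and a set that is often escaped rarely meets the allowance. Arguing directly from them removes the hitting probabilities and the imported concentration inequality. It also gives the correct order of dependence on the number of states.

---

# Appendix

## A Proof of Lemma 4.1

**Lemma.** *For every $C\subseteq\mathcal S$, we have $J(\pi_e)-J(\hat\pi^*_C)\le H\,p(C)$.*

*Proof.* By (1), every roll-out satisfies $G\ge G_C\ge G-H\,\mathbb I\{\tau\not\subseteq C\}$. Taking expectations and using the optimality of $\hat\pi^*_C$,

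$$J(\hat\pi^*_C)\ge J_C(\hat\pi^*_C)\ge J_C(\pi_e)\ge J(\pi_e)-H\,p(C).\qquad\blacksquare$$

## B Proof of Corollary 4.1.1

**Corollary.** *For every $C\subseteq\mathcal S$, we have $J(\pi_e)-J(\hat\pi^*_C)\le H\sum_{s\notin C}h(s)\le H^2\rho_{\pi_e}(\mathcal S\setminus C)$.*

*Proof.* Take expectations under $\pi_e$ in $\mathbb I\{\tau\not\subseteq C\}\le|\tau\setminus C|\le\sum_{t=0}^{H-1}\mathbb I\{s_t\notin C\}$, and apply Lemma 4.1. $\blacksquare$

## C Proof of Theorem 5.1

**Theorem.** *Let $\epsilon>0$, and let $\delta$ be the probability that some allowed set $C$ has $J(\pi_e)-J(\hat\pi^*_C)>(\xi+\epsilon)H$. Then $\delta\le2^me^{-\epsilon^2n}$ and $\delta\le me^{-2\epsilon^2n/m^2}$.*

*Proof.* By Lemma 4.1, only a set $C$ with $p=p(C)>\xi+\epsilon$ can violate the bound. Fix such a set, noting that then $\epsilon<1$. Let $K\sim\mathrm{Bin}(n,p)$ count the demonstrations that leave $C$. Each of them adds at least $1/n$ to $\sum_{s\notin C}\hat h(s)$, so $C$ is allowed only if $K\le n\xi$.

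Apply Markov's inequality to $e^{\epsilon(n-2K)}$, then use $e^{\pm\epsilon}\le1\pm\epsilon+\epsilon^2$ and $1+x\le e^x$:

$$\mathbb P(K\le n\xi)\le\left(\frac{(1-p)e^{\epsilon}+pe^{-\epsilon}}{e^{\epsilon(1-2\xi)}}\right)^{n}\le\left(\frac{e^{\epsilon(1-2p)+\epsilon^2}}{e^{\epsilon(1-2\xi)}}\right)^{n}\le e^{-\epsilon^2n}.$$

The last step uses $p-\xi>\epsilon$. There are at most $2^m$ such sets, so $\delta\le2^me^{-\epsilon^2n}$.

If $m\ge2$, then since $\delta\le1$,

$$\delta\le\delta^{1/m}\le2e^{-\epsilon^2n/m}\le m\,e^{-2\epsilon^2n/m^2}.$$

If $m=1$, all roll-outs coincide, so $K=np>n\xi$ and $\delta=0$. $\blacksquare$
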